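# From Private Steps to Non-Private Pipelines: Reconstruction Bounds for DP-SGD under Arbitrary Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Does DP-SGD still protect its training records when the data were first normalised, filtered or used for tuning without privacy? Its differential privacy guarantee cannot settle this. We exhibit Gaussian mechanisms with the same guarantee that reveal all of $m$ records once $O(\log^2m)$ bits have been computed non-privately. We then prove that DP-SGD cannot fail in this way.

Let $\gamma$ be the per-record leakage of the training schedule. Let $b$ be the information carried by arbitrary non-private computations before or during training, and let $m$ records be unknown to the adversary. For full-batch training the average leakage per record is at most $\gamma+2b/m$, and the constant $2$ is optimal. Under Poisson subsampling, with noise bounded away from zero, it is at most $\gamma+O(\sqrt{\gamma b/m}+b/m)$, where $\gamma$ keeps the full benefit of amplification. Neither bound assumes anything about the architecture or the sensitivity of the preprocessing.

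The same method shows that the Rényi information of adaptive Gaussian sums is at most additive over independent records, at every order. Consequently, the number of records that any attack reconstructs obeys a Chernoff bound.

## 1 Introduction

A DP-SGD run (Abadi et al., 2016) is rarely the only computation that touches its training set. Practitioners compute normalisation constants, remove duplicates, compare hyperparameters and stop when the loss looks right. These steps are usually left out of the accounting, and some of them invalidate the reported guarantee (Debenedetti et al., 2024).

Bourne and Allison (2026) lower-bound reconstruction error using one number, the per-record leakage $\gamma$ of the DP-SGD schedule. They point out that cross-record preprocessing breaks their argument, and their experiments assume that tuning leaks nothing. Against their adversary, who knows all records but one, a restriction is unavoidable: the exact dataset mean determines the missing record.

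We consider an adversary to whom $m$ records are unknown. One might expect $b$ non-private nats to be spread over those records, adding about $b/m$ to each. For private mechanisms in general this is false. Conditioning on a non-private statistic makes the records dependent. A private mechanism can use that dependence to release more information, which creates more dependence, until the whole dataset is exposed.

We show that DP-SGD rules out this chain reaction because it releases *sums* of per-record terms.

**The paper makes four contributions.**

**A sharp price for non-private information.** Without subsampling, each non-private nat adds at most two nats to the total leakage bound (Theorem 3.3). The theorem also covers dependent records and the release of the best of several runs.

**An accountant that keeps amplification.** For Poisson-subsampled DP-SGD we give an explicit bound that tends to the accountant of Bourne and Allison as $b/m\to0$ (Theorem 4.1).

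**Exponential tails.** The Rényi information of the whole dataset is at most $m$ times the per-record Rényi budget (Corollary 3.5). This gives Chernoff bounds for group reconstruction (Corollary 3.6), which extend to subsampling up to a constant in the exponent (Theorem 4.2).

**A separation from differential privacy.** These guarantees fail for general compositions of Gaussian mechanisms (Proposition 5.1).

## 2 Related Work

**Reconstruction bounds.** Balle et al. (2022) and Hayes et al. (2023) bound the success probability of an informed adversary. Bourne and Allison (2026) and Cairney-Leeming et al. (2026) bound expected error through mutual information. All four analyse a mechanism with no non-private component.

**Preprocessing and tuning.** Hu et al. (2024) obtain worst-case privacy for preprocessing of bounded sensitivity. Liu and Talwar (2019) and Papernot and Steinke (2022) make tuning private by prescribing how the search is run. We allow arbitrary procedures. In exchange we assume that the adversary is uncertain about the data, as in Bassily et al. (2013).

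**Information bounds from privacy.** A $\gamma$-zCDP mechanism reveals at most $m\gamma$ nats about $m$ independent records and $m^2\gamma$ about dependent ones (Bun and Steinke, 2016). Only the second bound survives conditioning on a non-private statistic. Pure privacy composes with short non-private outputs through max-information (Dwork et al., 2015).

The closest work is Rogers et al. (2016). They bound the max-information of $(\varepsilon,\delta)$-private mechanisms on independent records. For Gaussian noise, their bound multiplies $m\gamma$ by the logarithm of the inverse failure probability. Using linear codes, they also show that composition fails when the non-private output comes first. Proposition 5.1 adapts their idea to Gaussian mechanisms, and our main theorems restore composition for DP-SGD. Lampert and Zakerinia (2026) give a max-information bound for DP-SGD that is linear in the sample size. Esposito et al. (2021) derive tail bounds from Rényi information.

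**Information-theoretic tools.** Adaptive noisy sums form a Gaussian multiple-access channel with feedback. The principle that users cannot consume more dependence than they create is the dependence balance of Hekstra and Willems (1989), applied to Gaussian channels by Sula et al. (2020). We combine it with Föllmer's entropy formula (Föllmer, 1985; Lehec, 2013). The coupling in Section 4 was suggested by reverse hypercontractivity (Mossel et al., 2013).

## 3 Method

We first describe the pipelines that we allow. We then bound their leakage without amplification and convert the result into reconstruction guarantees. Information is measured in nats, and $\mathrm{kl}$ denotes binary relative entropy.

### 3.1 Setting and threat model

There are $n$ records from a finite set. The adversary knows $n-m$ of them, together with their sampling indicators. It may also hold auxiliary information, such as an identifier, about each remaining record. We condition on this knowledge and subtract the known gradients. The unknown records are $X=(x_1,\dots,x_m)$.

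**Definition 3.1 (Pipeline).** Fix a schedule $(q_t,\sigma_t)_{t=1}^T$. A pipeline produces a transcript $\Theta=(Z_1,Y_1,\dots,Z_T,Y_T,Z_{T+1})$, which the adversary observes in full. Each *side message* $Z_t$ is an arbitrary randomised function of the dataset and of everything that has happened so far. With $H_t=(Z_1,Y_1,\dots,Z_t)$, the noisy updates are

$$Y_t=\sum_{i=1}^mB_{ti}\,g_{ti}(x_i;H_t)+\sigma_t\xi_t,\qquad\|g_{ti}\|\le1.\tag{1}$$

The maps $g_{ti}$ are arbitrary. The variables $B_{ti}\sim\mathrm{Bernoulli}(q_t)$ and $\xi_t\sim\mathcal N(0,I)$ are fresh, independent and hidden. We write $W_t(\cdot\mid X,H_t)$ for the law of (1).

A fitted transform enters the gradients through $H_t$, and a filtered record has $g_{ti}=0$.

Let $L_t$ be the log-likelihood ratio of $(1-q_t)\mathcal N(0,\sigma_t^2)+q_t\mathcal N(1,\sigma_t^2)$ against $\mathcal N(0,\sigma_t^2)$, evaluated at a draw from the mixture. The accountant of Bourne and Allison is

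$$\gamma:=\sum_tK_t,\qquad K_t:=\mathbb EL_t.$$

**Definition 3.2 (Charges).** For any joint law of $(X,\Theta)$ and any product law $\nu=\nu_1\otimes\dots\otimes\nu_m$, set

$$\kappa:=D(P_X\|\nu),\qquad b:=\sum_tI(X;Z_t\mid H_{t-1},Y_{t-1}),\qquad c:=\sum_t\mathbb E\,D(P_{Y_t\mid X,H_t}\|W_t).$$

The *total leakage* is $\mathcal I:=\mathbb E\,D(P_{X\mid\Theta}\|\nu)=\kappa+I(X;\Theta)$.

We always have $\sum_iI(x_i;\Theta)\le\mathcal I$ (Lemma A.1). Each charge measures one departure from the idealised setting.

- **Dependence.** For independent records we take $\nu=P_X$, so $\kappa=0$.
- **Side messages.** If they jointly take at most $N$ values, then $b\le\ln N$. Any filter that removes at most a fraction $f\le1/2$ of the records has $b\le nH_{\mathrm b}(f)$, where $H_{\mathrm b}$ is binary entropy.
- **Selection.** A pipeline has $c=0$. Suppose instead that $k$ runs are made and only one, with index $Z_1$, is released. Then $b+c\le I(X,\text{all runs};Z_1)\le\ln k$ by data processing, whatever the selection rule.

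### 3.2 From side messages to leakage

In the rest of this section $q_t=1$. This also covers shuffled or cyclic batches: condition on the batches and set $g_{ti}=0$ outside them.

**Theorem 3.3 (Leakage of adaptive Gaussian sums).** *Let $q_t=1$ and $\Gamma:=\sum_{t,i}\mathbb E\|g_{ti}\|^2/(2\sigma_t^2)$, so that $\Gamma\le m\gamma$. Every joint law of $(X,\Theta)$ satisfies*

$$\sqrt{\mathcal I}\le\sqrt\Gamma+\sqrt{\kappa+b+c}.\tag{2}$$

*If $c=0$, then*

$$\mathcal I\le\Gamma+2(\kappa+b).\tag{3}$$

*In particular, every such pipeline on independent records has $\frac1m\sum_iI(x_i;\Theta)\le\gamma+2b/m$.*

*Proof sketch.* A noisy sum can be unusually informative only if its terms move together. In that case it is even more informative about the records taken one at a time. The information about individual records cannot add up to more than $\mathcal I$, and this limits the information in the sums. See Appendix A. ∎

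### 3.3 From leakage to reconstruction

For a representation $\Psi$, let $D_\Psi(R)$ be the infimum of $\mathbb E\|\Psi(x)-\hat z\|^2$ subject to $I(x;\hat z)\le R$. This function is convex and nonincreasing. Data processing and Jensen's inequality therefore give the following.

**Corollary 3.4 (Expected distortion).** *If the unknown records are i.i.d., all reconstructions $\hat z_i(\Theta)$ satisfy*

$$\frac1m\sum_i\mathbb E\|\Psi(x_i)-\hat z_i\|^2\ge D_\Psi(\mathcal I/m).$$

The pixel and LPIPS certificates of Bourne and Allison are lower bounds on $D_\Psi$, so they apply with $\mathcal I/m$ in place of $\gamma$.

Corollary 3.4 concerns reconstructions linked to a particular record, for example through an identifier. The next two results also cover unlinked extraction, and they hold with high probability.

**Corollary 3.5 (Rényi information).** *Consider a pipeline with $q_t=1$ and independent records. Suppose that its side messages jointly take at most $N$ values, and that $\sum_t\|g_{ti}\|^2/(2\sigma_t^2)\le\gamma_0$ surely for each $i$. For every $\alpha>1$, $\alpha'=\alpha/(\alpha-1)$ and measurable $f\ge0$,*

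$$\mathbb Ef(X,\Theta)\le N\,e^{(\alpha-1)m\gamma_0}\,\sup_\theta\|f(\cdot,\theta)\|_{L^{\alpha'}(P_X)}.\tag{4}$$

*Hence, if an event $E$ satisfies $\Pr[(X,\theta)\in E]\le\beta$ for every fixed $\theta$, then*

$$\Pr[(X,\Theta)\in E]\le N\exp\Big(-\big(\sqrt{\ln(1/\beta)}-\sqrt{m\gamma_0}\big)_+^2\Big).\tag{5}$$

One may always take $\gamma_0=\gamma$. For $N=1$, (4) says that Sibson's information of order $\alpha$ is at most $m\alpha\gamma_0$, as if every record had its own Gaussian channel.

The bound also applies to generalisation. Take $m=n$ i.i.d. records and a loss in $[0,1]$. By (5) and Hoeffding's inequality, with probability at least $1-\delta$ the population loss exceeds the training loss by at most $\sqrt{\gamma_0/2}+\sqrt{\ln(N/\delta)/(2n)}$.

**Corollary 3.6 (Group reconstruction).** *In the setting of Corollary 3.5, call record $i$ reconstructed if $x_i\in A_i(\Theta)$, where $\Pr[x_i\in A_i(\theta)]\le\beta_0$ for every fixed $\theta$. Put*

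$$\beta_1:=\exp\Big(-\big(\sqrt{\ln(1/\beta_0)}-\sqrt{\gamma_0}\big)_+^2\Big).$$

*For $f\in[\beta_1,1]$,*

$$\Pr[\text{at least }fm\text{ records are reconstructed}]\le N\,e^{-m\,\mathrm{kl}(f\|\beta_1)}.\tag{6}$$

The sets $A_i(\theta)$ may all equal a neighbourhood of one unordered list of guesses. The number $\beta_1$ is the single-record bound that Balle et al. (2022) obtain from Rényi privacy. By (6), it still bounds the reconstructed fraction up to $o(1)$ whenever $\ln N=o(m)$. Corollaries 3.5 and 3.6 are proved in Appendix A.

## 4 The held-out accountant

Applying Theorem 3.3 to Poisson sampling requires revealing the batches. That charges $q_t/(2\sigma_t^2)$ per step, whereas $K_t$ is of order $q_t^2$ at fixed noise. We now recover $K_t$.

For $\eta\in(0,1/4]$, let $\tau_t:=\Pr[L_t>\ln((1-q_t)/\eta)]$ and define

$$K_t(\eta):=K_t+\frac{\eta\,q_t^2\,(e^{1/\sigma_t^2}-1)}{1-q_t-\eta}+2q_t\sqrt{\tau_t}+\frac{\tau_t}{\sigma_t^2}.$$

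This quantity depends only on the schedule, and it tends to $K_t$ as $\eta\to0$.

**Theorem 4.1 (Amplified leakage with side messages).** *Let $q_t\le1/2$. For every pipeline and every $\eta\in(0,1/4]$,*

$$\frac{\mathcal I}m\le\sum_tK_t(\eta)+\frac{\kappa+b}{\eta m}.\tag{7}$$

*If also $\sigma_t\ge\sigma_0>0$, there is a constant $C=C(\sigma_0)$ such that*

$$\frac{\mathcal I}m\le\gamma+C\sqrt{\frac{\gamma(\kappa+b)}m}+C\,\frac{\kappa+b}m.\tag{8}$$

Taking $m=1$, $\kappa=b=0$ and $\eta\to0$ recovers the leakage bound of Bourne and Allison.

*Proof sketch.* After training, hold out a random fraction $\eta$ of the records. Up to the dependence charge, they account for at least a fraction $\eta$ of the leakage, even when the others are revealed. The pipeline never saw this split, so the revealed records can stand in for the held-out ones. We predict each update by sampling the revealed records slightly more often. A sequential coupling shows that this prediction costs at most $\eta mK_t(\eta)$, for every dataset. See Appendix B. ∎

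Selection among runs and exponential tails also survive amplification, up to a constant.

**Theorem 4.2 (Amplified tails).** *Let $q_t\le1/2$ and $\sigma_t\in[\sigma_0,\sigma_1]$ with $\sigma_0>0$. There is a constant $C=C(\sigma_0,\sigma_1)$ such that every joint law satisfies*

$$\mathcal I\le C(m\gamma+\kappa+b+c).$$

*For a pipeline on independent records with at most $N$ values of the side messages, (5) holds with right-hand side $Ne^{m\gamma}\beta^{1/C}$, and (6) holds with $\beta_1=\min\{1,e^\gamma\beta_0^{1/C}\}$.*

*Proof sketch.* The prediction cost is controlled by how well an update identifies the members of its batch. Applying (4) to tuples of batch members bounds an exponential moment of that quantity. See Appendix C. ∎

## 5 Necessity and sharpness

The next result shows that the additive form of (1) is essential.

**Proposition 5.1 (Differential privacy is not enough).** *Let $\gamma>0$ and $m\ge2$. Let the records be independent and uniform on $\mathbb F_Q$, for a prime $Q\in(m,2m]$. There is a statistic $Z(X)$ of length $O(\ln m+\gamma^{-1}\ln^2m)$ and a family of mechanisms $\mathcal M_z$ such that:*

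1. *each $\mathcal M_z$ is an adaptive composition of Gaussian mechanisms of sensitivity one, with $\sum_t1/(2\sigma_t^2)\le\gamma$;*
2. *all of $X$ can be recovered from $Z$ and $\mathcal M_Z(X)$ with probability at least $1-1/m$.*

Each $\mathcal M_z$ satisfies the Gaussian and Rényi privacy guarantees of full-batch DP-SGD at leakage $\gamma$. Given the same $Z$, DP-SGD leaks only $\gamma+o(1)$ nats per record.

*Proof sketch.* The statistic is a Reed–Solomon syndrome. Datasets that share it are far apart, so a low-sensitivity query can release a syndrome twice as long. Each doubling costs half as much privacy as the previous one. See Appendix D. ∎

**Proposition 5.2 (Optimal constants).** *Fix $\gamma>0$ and $m\ge2$.*

1. *There are one-step full-batch pipelines on independent records, with $b\downarrow0$, for which*
$$\frac1m\sum_iI(x_i;\Theta)=\gamma+\Big(2-\frac1{m-1}+o(1)\Big)\frac bm.$$
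2. *For $N=1$, the factor $e^{(\alpha-1)m\gamma_0}$ in (4) cannot be reduced for any $\alpha>1$.*

Both parts are proved in Appendix D.

## 6 A worked example

We evaluate (7) on the CelebA schedule of Bourne and Allison at $\varepsilon=8$, which has $q=0.0227$, $T=4400$ and $\sigma=1.147$. We take $n=45{,}000$ and an adversary who knows half the records. The final run uses fresh randomness. Information in the table is in bits.

| Non-private steps | $b$ | $\eta$ | Bound on $\mathcal I/m$ | Pixel ratio $\rho^\star$ |
|---|---|---|---|---|
| None | 0 | – | 1.81 | 0.696 |
| Six 32-bit normalisation constants and 64 bits of hyperparameters | 256 | 0.05 | 2.24 | ≥ 0.628 |
| The same, plus any filter removing at most 1% of records | 3,892 | 0.2 | 3.64 | ≥ 0.566 |

The ratio $\rho^\star$ is their lower bound on reconstruction error relative to the best prior-only guess. The last two entries are their tabulated values at 2.89 and 4 bits, and they apply to linked reconstruction as in Corollary 3.4. Charging all of $b$ to a single record would make both certificates zero.

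## 7 Conclusion

DP-SGD tolerates arbitrary non-private computation, provided that the information this computation carries is small compared with the number of unknown records. This robustness comes from the additive form of its updates and is not implied by its privacy guarantee.

**Limitations.** The guarantees are averages or counts over records, so a side message can still expose a few particular records. They are not differential privacy guarantees, and they need $b/m$ to be small. They say nothing useful about, for example, a large encoder fitted non-privately to a small dataset. The constant in Theorem 4.2 is not sharp.

**Future work.** We do not know whether the square-root term in (8) is necessary. We also do not know whether (4) holds with the exact amplified Rényi budget.

## A Proofs for adaptive Gaussian sums

We repeatedly use the Gibbs inequality $\mathbb E_\mu h\le D(\mu\|\mu')+\ln\mathbb E_{\mu'}e^h$. All charges may be assumed finite.

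### A.1 Two lemmas

The first lemma is a standard form of Shearer's inequality.

**Lemma A.1.** *We have $\sum_iI(x_i;\Theta)\le\mathcal I$. If a random set $S$ contains each index with probability $1-\eta$, then $\mathbb E_SI(X_S;\Theta)\le(1-\eta)\mathcal I$.*

*Proof.* Put $d_i:=\mathbb E\,D(P_{x_i\mid x_{<i},\Theta}\|\nu_i)$, so that $\sum_id_i=\mathcal I$. For a fixed set $S$, the chain rule and convexity give

$$I(X_S;\Theta)\le\mathbb E\,D(P_{X_S\mid\Theta}\|\nu_S)\le\sum_{i\in S}d_i.$$

Sum over singletons for the first claim, and average over $S$ for the second. ∎

**Lemma A.2 (One step).** *Let $X$ have any law on a finite set, let $G=\sum_ig_i(x_i)$, and let $Y$ be any random vector with $c_0:=\mathbb E\,D(P_{Y\mid X}\|\mathcal N(G,\sigma^2I))<\infty$. Put $\Gamma_0:=\sum_i\mathbb E\|g_i\|^2/(2\sigma^2)$. Then*

$$I(X;Y)\le\sqrt{\Gamma_0\sum_iI(x_i;Y)}+\sqrt{c_0\,I(X;Y)}.$$

*Proof.* Rescale so that $\sigma=1$. For $s\in(0,1)$ let $Y_s:=sY+\sqrt{s(1-s)}\,\zeta$, where $\zeta$ is an independent standard Gaussian. For a function $A$ of $X$ define

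$$v_s^A:=\mathbb E\Big[\frac{Y-Y_s}{1-s}\,\Big|\,A,Y_s\Big],$$

and write $v^0$ when $A$ is constant. Use the inner product $\langle\!\langle u,v\rangle\!\rangle:=\frac12\int_0^1\mathbb E\langle u_s,v_s\rangle\,ds$, with norm $\|\cdot\|_*$.

Föllmer's formula (Föllmer, 1985; Lehec, 2013), applied to each conditional law, states that

$$\mathbb E\,D(P_{Y\mid A}\|\mathcal N(0,I))=\|v^A\|_*^2.$$

These quantities are finite because $c_0<\infty$ and $G$ is bounded. Applying the formula to $Y-G$ gives $c_0=\|v^X-G\|_*^2$.

By the tower property, $v^A_s=\mathbb E[v^X_s\mid A,Y_s]$. Hence

$$I(A;Y)=\|v^A\|_*^2-\|v^0\|_*^2=\|v^A-v^0\|_*^2.$$

Put $\Delta:=v^X-v^0$ and $\Delta_i:=v^{x_i}-v^0$. Then $\Delta$ is orthogonal to $v^0$. Since $g_i$ depends only on $x_i$, we also have $\langle\!\langle\Delta,g_i\rangle\!\rangle=\langle\!\langle\Delta_i,g_i\rangle\!\rangle$. Therefore

$$I(X;Y)=\langle\!\langle\Delta,v^X\rangle\!\rangle=\sum_i\langle\!\langle\Delta_i,g_i\rangle\!\rangle+\langle\!\langle\Delta,v^X-G\rangle\!\rangle.$$

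Apply Cauchy–Schwarz to both terms. ∎

### A.2 Proof of Theorem 3.3

Let $J:=\sum_tI(X;Y_t\mid H_t)$ and $b':=\kappa+b$, so that $\mathcal I=J+b'$. By the chain rule and Lemma A.1,

$$\sum_t\sum_iI(x_i;Y_t\mid H_t)\le\sum_iI(x_i;\Theta)\le\mathcal I.$$

Apply Lemma A.2 conditionally on $H_t$, average, and sum over $t$. Cauchy–Schwarz gives

$$J\le\sqrt{\Gamma\mathcal I}+\sqrt{cJ}.\tag{9}$$

Add $b'$ to both sides. Since $\sqrt{cJ}+b'\le\sqrt{(c+b')(J+b')}$, we obtain $\mathcal I\le\sqrt{\mathcal I}\,(\sqrt\Gamma+\sqrt{b'+c})$. This is (2).

If $c=0$, then (9) reads $J^2\le\Gamma(J+b')$. Either $J\le\Gamma$, or $J\le\Gamma+b'\Gamma/J\le\Gamma+b'$. Both cases give (3). ∎

### A.3 Proof of Corollary 3.5

By monotone convergence we may assume that $f$ is bounded, with $\mathbb Ef>0$. Let $P$ be the law of $(X,\Theta)$, and let $\tilde P:=fP/\mathbb Ef$. Compute the charges of $\tilde P$ with $\nu=P_X$.

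The chain rule gives $\kappa+c\le D(\tilde P\|P)$. Also $b\le\ln N$ and $\Gamma\le m\gamma_0$. Since $(\sqrt u+\sqrt v)^2\le\alpha u+\alpha'v$, inequality (2) yields

$$\mathcal I\le\alpha m\gamma_0+\alpha'\big(D(\tilde P\|P)+\ln N\big).$$

Let $F$ be the supremum in (4). The Gibbs inequality, applied conditionally on $\Theta$, gives $\alpha'\,\tilde{\mathbb E}\ln f\le\mathcal I+\alpha'\ln F$. Hence

$$\ln\mathbb Ef=\tilde{\mathbb E}\ln f-D(\tilde P\|P)\le\ln F+(\alpha-1)m\gamma_0+\ln N.$$

This is (4). For (5), take $f=\mathbf 1_E$ and optimise over $\alpha>1$. ∎

### A.4 Proof of Corollary 3.6

Fix a set $U$ of indices and condition on the records outside it. Their gradients are now known functions of the history, so what remains is a pipeline on $|U|$ independent records. By (5) with $\beta=\beta_0^{|U|}$, all records of $U$ are reconstructed with probability at most $N\beta_1^{|U|}$.

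Let $R$ be the number of reconstructed records. Following Panconesi and Srinivasan (1997), expand over subsets to get

$$\mathbb E(1+s)^R\le N(1+s\beta_1)^m\qquad(s\ge0).$$

Markov's inequality, optimised over $s$, gives (6). ∎

## B Proof of Theorem 4.1

### B.1 Holding out records

Let $S$ contain each index independently with probability $1-\eta$, independently of $(X,\Theta)$. We have $\mathcal I=\kappa+I(X_S;\Theta)+I(X;\Theta\mid X_S)$. By Lemma A.1,

$$\eta\mathcal I\le\kappa+\mathbb E_SI(X;\Theta\mid X_S).$$

Expand the last term by the chain rule. Because $X_S$ is a function of $X$, the side messages contribute at most $b$. Thus, for any laws $Q_{t,S}$ that depend only on $(S,X_S,H_t)$,

$$\eta\mathcal I\le\kappa+b+\sum_t\mathbb E\,\mathbb E_S\,D(P_{Y_t\mid X,H_t}\|Q_{t,S}).\tag{10}$$

This holds for every joint law. The inner expectation is taken with all the gradients fixed.

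### B.2 Predicting one step

Fix vectors $g_1,\dots,g_m$ in the unit ball, drop the index $t$, and set $a:=\sigma^{-2}$. Let $\phi$ be the density of $\sigma\xi$, and let $W$ be the density of $Y=\sum_iB_ig_i+\sigma\xi$. Define the successive posteriors

$$p_i:=\Pr[B_i=1\mid B_{<i},Y].$$

For a parameter $\vartheta\in(0,1/4]$ put

$$R_0=(1-q-\eta)\Big(1-\frac\vartheta{1-\eta}\Big),\qquad R_1=q\Big(1-\frac\vartheta{1-\eta}\Big),\qquad R_2=\vartheta.$$

These sum to $1-\eta$. Let $Q_S$ be the density of $\sum_{i\in S}w_ig_i+\sigma\xi$, where the $w_i$ are independent and $\Pr[w_i=k]=R_k/(1-\eta)$ for $k=0,1,2$.

For $p\in[0,1)$ define

$$u:=(p+\eta-1)_+,\qquad P_0:=(1-\eta-p)_+,\qquad P_1:=p-2u,\qquad P_2:=u,$$

$$F(p):=\sum_{k=0}^2P_k\ln\frac{P_k}{R_k}-\mathrm{kl}(p\|q)+au.$$

**Lemma B.1 (Sequential coupling).** *For every $y$,*

$$\mathbb E_S\ln\frac{W(y)}{Q_S(y)}\le\sum_i\mathbb E[F(p_i)\mid Y=y].$$

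*Proof.*

**Step 1: The coupling.** For $i=1,\dots,m$ in turn, set $p=p_i(y,B_{<i})$ and draw a triple from the following table.

| $(B_i,S_i,w_i)$ | $(1,1,1)$ | $(1,1,2)$ | $(1,0,0)$ | $(0,1,0)$ | $(0,0,0)$ |
|---|---|---|---|---|---|
| Probability | $p-2u$ | $u$ | $u$ | $P_0$ | $\eta-u$ |

The construction has three properties.

- Given the past, $B_i=1$ with probability $p_i$. So $B$ has its posterior law given $Y=y$.
- Given the past, $S_i=0$ with probability $\eta$. So $S=\{i:S_i=1\}$ has the required law.
- Given $B$, the variables $w_i-B_i$ are independent and centred. Moreover $\mathbb E(w_i-B_i)^2=2\,\mathbb Eu(p_i)$.

**Step 2: The true density.** Bayes' rule and the chain rule give

$$\ln W(y)=\mathbb E\ln\phi\Big(y-\sum_iB_ig_i\Big)-\sum_i\mathbb E\,\mathrm{kl}(p_i\|q).$$

**Step 3: The predictor.** Given $S$, the law $\mu_S$ of $(w,B)$ is a product of kernels. For each $i$, one kernel draws $w_i$ given $(S_i,B_{<i})$, and the next draws $B_i$ given $(w_i,S_i,B_{<i})$.

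Obtain $\mu'_S$ by replacing the first kernel, for $i\in S$, with the probabilities $R_k/(1-\eta)$. Under $\mu'_S$, the vector $w$ has the law that defines $Q_S$. The Gibbs inequality gives

$$\ln Q_S(y)\ge\mathbb E_{\mu_S}\ln\phi\Big(y-\sum_iw_ig_i\Big)-D(\mu_S\|\mu_S').$$

Since $S_i$ is independent of $B_{<i}$,

$$\mathbb E_SD(\mu_S\|\mu_S')=\sum_i\mathbb E\sum_kP_k(p_i)\ln\frac{P_k(p_i)}{R_k}.$$

**Step 4: The Gaussian terms.** Expand the square and use the third property of Step 1. The cross terms vanish, leaving

$$\mathbb E\ln\frac{\phi(y-\sum_iB_ig_i)}{\phi(y-\sum_iw_ig_i)}=\frac a2\sum_i\|g_i\|^2\,\mathbb E(w_i-B_i)^2\le a\sum_i\mathbb Eu(p_i).$$

Combining Steps 2–4 proves the lemma. ∎

**Lemma B.2.** *Let $r:=(1-p)/(1-q)$ and $M(p):=P_0\ln\frac{P_0}{1-q-\eta}-(1-p)\ln r$. Then*

$$F(p)\le M(p)+u\ln\frac{uq^2}\vartheta+au+\frac32\vartheta,\tag{11}$$

$$M(p)\le\eta\,(r-1-\ln r)+\frac{\eta^2}{1-q-\eta}\cdot\frac{(r-1)^2}r.\tag{12}$$

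*Proof.* Since $\vartheta/(1-\eta)\le1/3$, the common factor in $R_0$ and $R_1$ contributes at most

$$-(1-\eta)\ln\Big(1-\frac\vartheta{1-\eta}\Big)\le\frac32\vartheta.$$

If $u>0$, then $1/2\le P_1\le p$, and $z\ln z$ is increasing on this range. In all cases, therefore,

$$P_1\ln\frac{P_1}q-p\ln\frac pq\le2u\ln q.$$

These two bounds give (11).

For (12), put $s:=\eta/(1-q)$ and $\Lambda:=[M-\eta(r-1-\ln r)]/(1-q)$. We must show that

$$\Lambda\le\frac{s^2(r-1)^2}{r(1-s)}.$$

If $r\ge s$, let $z:=(r-s)/(r(1-s))$. Then $\Lambda=(r-s)\ln z-s(r-1)$. Using $\ln z\le z-1$ gives $\Lambda\le s(r-1)(z-1)$, which is the claimed bound.

If $r<s$, then $\Lambda=(s-r)\ln r+s(1-r)\le s(1-r)$. The bound follows because $s(1-r)\ge r(1-s)$. ∎

### B.3 Reduction to one dimension

Let $p^\star$ be the posterior probability that $B=1$ given $B+\sigma\xi$, for a scalar $B\sim\mathrm{Bernoulli}(q)$. Revealing all the other sampling indicators reduces $Y$ to $B_ig_i+\sigma\xi$. Since $\|g_i\|\le1$, this is a noisier version of the scalar observation. By conditional Jensen,

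$$\mathbb Eh(p_i)\le\mathbb Eh(p^\star)\qquad\text{for every convex }h.$$

At $p=p^\star$ we have $r=e^{-L}$. Consequently

$$\mathbb E(r-1-\ln r)=K,\qquad\mathbb E\frac{(r-1)^2}r=\chi:=q^2(e^a-1),\qquad\mathbb Eu\le\eta\tau,\qquad\mathbb Eu^2\le\eta^2\tau.$$

All four functions are convex in $p$.

Choose $\vartheta=q\eta\sqrt\tau$, and use $\ln z\le z/2$ in (11). This gives

$$\mathbb EF(p_i)\le\eta K+\frac{\eta^2\chi}{1-q-\eta}+2q\eta\sqrt\tau+a\eta\tau=\eta K(\eta).$$

By Lemma B.1, $\mathbb E_SD(W\|Q_S)\le\eta mK(\eta)$. Substituting into (10) proves (7).

It remains to prove (8). The Gibbs inequality with a linear function gives $K\ge q^2a/2$, so $\chi\le2e^aK$.

Write $\ell=e^L$. On the event defining $\tau$ we have $\ell\ge1/(2\eta)\ge2$, and hence $\ell\le128\eta^3(\ell-1)^4$. Under $\mathcal N(0,\sigma^2)$, the fourth central moment of the likelihood ratio is

$$\chi^2(e^{4a}+2e^{3a}+3e^{2a}-3).$$

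A change of measure gives $\tau\le768\,\eta^3\chi^2e^{4a}$. Since $\tau\le\sqrt\tau$, it follows that $K(\eta)\le(1+C\eta)K$ whenever $\sigma\ge\sigma_0$.

Finally take $\eta=\min\{1/4,\sqrt{(\kappa+b)/(m\gamma)}\}$ in (7), or let $\eta\to0$ if $\kappa+b=0$. ∎

## C Proof of Theorem 4.2

We keep the one-step notation of Appendix B.2.

**Lemma C.1.** *With $x:=mq^2e^a$,*

$$\mathbb E\prod_i(1+B_ip_i)\,e^{-p_i^2/2}\le e^x.$$

*Proof.* Expand the product over subsets $U$ of indices. Conditioning on $B_U=1$ amounts to setting $B=B'\vee\mathbf 1_U$, for an independent batch $B'$. Fix $B'$. Then

$$Y=\sum_iB_i'g_i+\sum_{i\in U}(1-B_i')g_i+\sigma\xi.$$

Define

$$f(U,y):=\prod_{i\in U}p_i\,\prod_{i=1}^me^{-p_i^2/2}.$$

For fixed $y$, the value $p_i$ depends on $U$ only through its elements below $i$. We can therefore draw a random set by including each $i$, in order, with probability $p_i^2/(1+p_i^2)$. Since $e^{-z}\le1/(1+z)$, this procedure gives $U$ probability at least $f(U,y)^2$. Hence $\sum_Uf(U,y)^2\le1$.

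Now let $j_1,\dots,j_k$ be independent uniform indices. Regard them as the records of a one-step full-batch pipeline in which record $j$ has gradient $(1-B'_j)g_j$. Evaluate $f$ at $U=\{j_1,\dots,j_k\}$, and set it to zero if an index repeats. For every $y$, its squared $L^2$ norm is at most $k!/m^k$.

By (4) with $\alpha=2$, $N=1$ and $\gamma_0=a/2$, the subsets of size $k$ contribute

$$\frac{(mq)^k}{k!}\,\mathbb Ef\le\frac{(mq)^k}{k!}\,e^{ka/2}\Big(\frac{k!}{m^k}\Big)^{1/2}=\Big(\frac{x^k}{k!}\Big)^{1/2}\le2^{-k/2}e^x.$$

Summing over $k$ and averaging over $B'$ bounds the expectation by $4e^x$.

To remove the factor $4$, apply this bound to $R$ independent copies of the system, placed in orthogonal subspaces. The expectation is raised to the power $R$, while $x$ becomes $Rx$. Take $R$-th roots and let $R\to\infty$. ∎

*Proof of Theorem 4.2.*

**Step 1: Change of measure.** Let $\tilde P$ be any law of $Y$, with $c_0:=D(\tilde P\|W)$. Extend it to $(B,Y)$ using the true posterior of $B$. The relative entropy of the joint laws is still $c_0$, and $\tilde{\mathbb E}[B_i\mid B_{<i},Y]=p_i$. The Gibbs inequality and Lemma C.1 give

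$$\tilde{\mathbb E}\sum_i\big(p_i\ln(1+p_i)-p_i^2/2\big)\le c_0+x.$$

Since $\ln(1+p)\ge p\ln2$ on $[0,1]$, we obtain

$$\tilde{\mathbb E}\sum_ip_i^2\le6(c_0+x).\tag{13}$$

**Step 2: The prediction cost.** Take $\eta=1/4$ and $\vartheta=q^2$. The second term in (11) is then $u\ln u\le0$.

For $p\le3/4$ we have $u=0$. Inequality (12) and $r-1-\ln r\le(r-1)^2/r$ give $M(p)\le4(p-q)^2$. For $p>3/4$ we have $M(p)\le1/e$ and $u\le1/4$. In both cases

$$F(p)\le(4+a)p^2+6q^2.$$

By Lemma B.1 and (13),

$$\mathbb E_SD(\tilde P\|Q_S)\le c_0+6(4+a)(c_0+mq^2e^a)+6mq^2.$$

Substitute this into (10) and use $q_t^2\le2\sigma_t^2K_t$. This proves $\mathcal I\le C(m\gamma+\kappa+b+c)$.

**Step 3: Tails.** Apply this inequality to the pipeline conditioned on $E$, with $\nu$ the original law of the records. Then $\kappa+c\le\ln(1/\Pr[E])$ and $b\le\ln N$. Each posterior is supported on a set of $\nu$-measure at most $\beta$, so $\mathcal I\ge\ln(1/\beta)$.

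Rearranging gives $\Pr[E]\le Ne^{m\gamma}\beta^{1/C}$. The group bound follows as in Appendix A.4, conditioning also on the sampling indicators outside $U$. ∎

## D Proofs of necessity and sharpness

### D.1 Proof of Proposition 5.1

Put $s_k(X):=\sum_ii^kx_i\in\mathbb F_Q$. By the Vandermonde determinant, distinct datasets that agree on $s_0,\dots,s_{D-1}$ differ in more than $D$ records. In particular, $s_0,\dots,s_{m-1}$ determine $X$.

Let $D_0:=\lceil32\ln Q/\gamma\rceil$ and $Z:=(s_0,\dots,s_{D_0-1})$. Its length is $D_0\ln Q$.

Suppose the mechanism holds a purported value $z$ of the first $D<m$ sums. Define a query $f_z$ on all datasets as follows. If some $X'$ with these sums lies at Hamming distance $d(X,X')<D/2$, set

$$f_z(X):=\big(D/2-d(X,X')\big)\,\mathbf e_{(s_D(X'),\dots,s_{2D-1}(X'))}\in\mathbb R^{Q^D}.$$

Otherwise set $f_z(X):=0$.

Such an $X'$ is unique. Two neighbouring datasets cannot be assigned different ones, since those would be at distance at most $D$. Hence $f_z$ has sensitivity at most one, for every $z$.

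Release $f_z(X)$ with Gaussian noise of variance $\sigma^2=D/(32\ln Q)$. Append the label of the largest coordinate to $z$, and double $D$. Stop when $D\ge m$. The total privacy cost is at most

$$\sum_{t\ge0}\frac{16\ln Q}{2^tD_0}\le\gamma.$$

If $z$ is correct, then $X'=X$, and the round fails with probability at most

$$Q^De^{-D^2/(16\sigma^2)}=Q^{-D}.$$

These probabilities sum to at most $1/(Q-1)\le1/m$. ∎

### D.2 Proof of Proposition 5.2

**Part 1.** Let the records be uniform on $\{\pm1\}^d$. Put $\sigma^2=1/(2\gamma)$ and $\lambda=2\gamma/d$. For each coordinate $j$, independently of $X$ and of the other coordinates, draw $(s_{1j},\dots,s_{mj})\in\{\pm1\}^m$ with probability proportional to

$$\exp\Big(\lambda\sum_{i<i'}s_{ij}s_{i'j}\Big).$$

The side message is $Z_{ij}=x_{ij}s_{ij}$. The gradients are $g_i=d^{-1/2}(Z_{ij}x_{ij})_j$, which have norm one. Thus

$$Y_j/\sigma=\sqrt\lambda\sum_is_{ij}+\xi_j.$$

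The message $Z$ is uniform and independent of $s$. In the posterior of $s$ given $Y$, the quadratic term of the Gaussian likelihood cancels the prior interaction exactly. The records are therefore independent given $\Theta$, and

$$\sum_iI(x_i;\Theta)=I(X;\Theta)=b+I(s;Y).$$

As $d\to\infty$, Taylor expansion gives

$$b=d\Big(\frac{\lambda^2m(m-1)}4+O(\lambda^3)\Big),\qquad v:=\mathrm{Var}\sum_is_{ij}=m+\lambda m(m-1)+O(\lambda^2).$$

A bounded input of variance $v$, observed at signal-to-noise parameter $\lambda$, carries $\lambda v/2-\lambda^2v^2/4+O(\lambda^3)$ nats (Guo et al., 2005). Hence

$$I(s;Y)=m\gamma+d\Big(\frac{\lambda^2m(m-2)}4+O(\lambda^3)\Big)=m\gamma+\Big(\frac{m-2}{m-1}+o(1)\Big)b.$$

Adding $b$ and dividing by $m$ proves the claim.

**Part 2.** Let the records be uniform on $k$ values. Take one step with gradients $g_i=\mathbf e_{(i,x_i)}$ and $\sigma^2=1/(2\gamma_0)$. Let $\Lambda(x,y)$ be the likelihood ratio against pure noise, and put

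$$f(x,y):=\left(\frac{\Lambda(x,y)}{\|\Lambda(\cdot,y)\|_{L^\alpha(P_X)}}\right)^{\alpha-1}.$$

Then $\|f(\cdot,y)\|_{\alpha'}=1$ for every $y$, and $\mathbb Ef$ equals the mean of $\|\Lambda(\cdot,Y)\|_\alpha$ under pure noise.

This norm factorises over records. By the law of large numbers, each factor tends to $e^{(\alpha-1)\gamma_0}$ as $k\to\infty$. Fatou's lemma gives $\liminf_k\mathbb Ef\ge e^{(\alpha-1)m\gamma_0}$. ∎
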